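# The Cost of an Irregular Lower-Level Hessian in Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The value-function interior-point method BVFIM of Liu et al. (2021) evaluates no second derivatives, and its convergence theory assumes none. We determine, up to logarithmic factors, how efficient any bi-level method can be when the lower-level Hessian is poorly controlled. The setting is otherwise favorable: exact oracles, Lipschitz gradients, a well-conditioned strongly convex lower level, and a hyper-objective with Lipschitz gradient.

Let $m$ be the upper-level dimension, and let $\rho\in[\epsilon^{-4},\infty]$ bound the Lipschitz constant of the lower-level Hessian. To find an $\epsilon$-stationary point, deterministic algorithms need $\Omega(\epsilon^{-2}\min\{\ln\rho,m\})$ queries when $m\ge\epsilon^{-2}\ln(1/\epsilon)$. Randomized algorithms need $\Omega(\epsilon^{-2}\min\{\ln\rho,\epsilon^{-2}/\ln(1/\epsilon)\})$ queries when $m\ge\epsilon^{-4}$. Both bounds hold for $C^\infty$ problems with one lower-level variable, even if Hessian-vector products are allowed. They are matched up to logarithms by BVFIM, a randomly perturbed BVFIM, or finite differences, depending on the regime. Thus, in high dimension and with no bound on $\rho$, the optimal exponent of $1/\epsilon$ rises from 2 to 4, although the oracle has no noise.

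## 1 Introduction

Hyper-parameter optimization, meta learning and many related tasks are Bi-Level Optimization problems (BLOs):

$$
\min_{x\in\mathbb R^m}\ \varphi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y).\tag{1}
$$

Here $F$ is the Upper-Level (UL) objective, $f$ is the Lower-Level (LL) objective, and $\varphi$ is the hyper-objective. Gradient-based methods rely on computing $\nabla\varphi$ for roughly the price of a few LL solves.

The Bi-level Value-Function-based Interior-point Method (BVFIM) of Liu et al. (2021) is presented with two advantages. Its theory asks for no differentiability beyond $C^1$ (their Table 1). Each update direction costs two runs of gradient descent, without the factor $m$ of forward differentiation (their Table 2). However, their theorem concerns global minimizers of the barrier approximations, so it does not say whether these cheap directions are accurate.

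We ask whether the two advantages can be combined in a complexity guarantee, for BVFIM or for any other method. To isolate this question, we grant a strongly convex LL problem and a smooth $\varphi$. Gradient descent on $\varphi$ would then finish in $O(\epsilon^{-2})$ steps. We show that extracting $\nabla\varphi$ from $F$ and $f$ can nevertheless be very expensive.

### 1.1 Related Work

**Table 1.** Guarantees with exact oracles and a constant LL condition number. The last two rows require the dimension conditions of Theorem 1.

| Work | Hessian constant | Result |
|---|---|---|
| Liu et al. (2021) | not used | convergence of global minimizers, no rate |
| Ji et al. (2021); Chen et al. (2025) | $\rho=O(1)$ | $\tilde O(\epsilon^{-2})$ |
| Carmon et al. (2020); Chen et al. (2026) | $\rho=0$ | $\Omega(\epsilon^{-2})$ |
| This paper, deterministic | $\rho\ge\epsilon^{-4}$ | $\Omega(\epsilon^{-2}\min\{\ln\rho,m\})$ |
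| This paper, randomized | $\rho\ge\epsilon^{-4}$ | $\Omega(\epsilon^{-2}\min\{\ln\rho,\epsilon^{-2}/\ln(1/\epsilon)\})$ |

**Upper Bounds.** Explicit methods differentiate through an LL solver (Franceschi et al., 2017), and implicit methods solve a linear system (Pedregosa, 2016). Rates appear in Ghadimi and Wang (2018) and Ji et al. (2021). For value-function penalties, Kwon et al. (2023) bounded the gradient bias, and Chen et al. (2025) obtained $\tilde O(\epsilon^{-2})$ queries. These analyses use a Lipschitz LL Hessian twice: to make $\varphi$ smooth, and to control the error of the gradient estimate. Our results show that the second use is essential even when the first is unnecessary.

**Lower Bounds.** Ji (2025) and Chen et al. (2026) study the LL condition number $\kappa$, and the latter prove $\Omega(\kappa^{5/2}\epsilon^{-2})$. Their LL objectives are quadratic. Larger powers of $1/\epsilon$ are known for noisy oracles (Arjevani et al., 2023; Gu et al., 2026; Wu et al., 2026). Chen et al. (2024) prove hardness without LL strong convexity. For nonsmooth objectives, Jordan et al. (2023) show that deterministic methods depend on the dimension, and Kornowski (2026) gives a tight bound for Goldstein stationarity. Our instances have no ill-conditioning, no oracle noise and no nonsmooth objective. We know of no earlier lower bound above order $\epsilon^{-2}$ in this setting.

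**Borrowed Techniques.** Hard functions built from successive stages follow Carmon et al. (2020), and charging a waiting time to each stage follows Arjevani et al. (2023). Wu et al. (2026) also place only the current stage in a scalar LL problem. Our deterministic argument uses a resisting oracle (Nemirovski and Yudin, 1983), and our dyadic gluing is in the style of Whitney extension. The randomized argument uses Kostlan's (1993) Gaussian polynomials and an interpolation form of Vybíral's (2020) variant of the Schur product theorem.

### 1.2 Our Contributions

1. We prove the two lower bounds in Table 1. They apply to all adaptive algorithms using values, gradients and Hessian-vector products. The hard instances have $n=1$, LL condition number at most 3, and an LL value function that is identically zero.
2. We construct LL objectives whose derivatives hide the slope of $y^*$ at every scale an algorithm can afford to reach. This also gives a lower bound on the cost of estimating one gradient of $\varphi$.
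3. We show by standard upper-bound arguments that the bounds are nearly attained. When $\ln\rho$ is the smaller term in the minimum, suitably tuned BVFIM is optimal up to a constant factor.

The full polynomial losses occur only when $\rho$ is exponentially large or unrestricted. Theorem 2 shows that this restriction is necessary.

## 2 Gradient-based Methods and Their Oracle

Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in the lower bounds and depend only on $L$ in the upper bounds.

**Assumption 1.** The functions $F,f$ are $C^2$ on $\mathbb R^m\times\mathbb R^n$, and for a fixed $L\ge1$:

1. $\nabla F$ and $\nabla f$ are $L$-Lipschitz, $\|\nabla_yF\|\le L$, and $f(x,\cdot)$ is $1/L$-strongly convex.
2. $\nabla\varphi$ is $L$-Lipschitz, $\varphi(0)-\inf\varphi\le L$, and $\|y^*(0)\|\le L$.
3. $\nabla^2f$ is $\rho$-Lipschitz. This condition is void when $\rho=\infty$.

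We write $\mathcal P(m,\rho)$ for this class, with $n$ arbitrary. A point $x$ is *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|\le\epsilon$.

**Definition 1.** A *query* consists of a point $(x,y)$ and a vector $v\in\mathbb R^{m+n}$. Its answer is

$$
F,\quad f,\quad \nabla F,\quad \nabla f,\quad \nabla^2F\,v,\quad \nabla^2f\,v,
$$

evaluated exactly at $(x,y)$. An algorithm chooses each query as a measurable function of the earlier answers and, if randomized, a random seed. Its output counts as its last query.

This model covers explicit and implicit differentiation as well as BVFIM. Under strong convexity the two quadratic regularizers of BVFIM are unnecessary, so we omit them. Put $f^*(x)=\min_yf(x,y)$. With barrier weight $\tau$ and relaxation $\tau^2$, the BVFIM approximation is, up to an additive constant,

$$
\varphi_\tau(x)=\min_y\Big\{F(x,y)-\tau\ln\frac{f^*(x)+\tau^2-f(x,y)}{\tau^2}\Big\}.\tag{2}
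$$

The method first runs gradient descent on $f(x,\cdot)$ to obtain $z$. It then runs gradient descent from $z$ on the objective in (2), with $f(x,z)$ in place of $f^*(x)$, to obtain $y$. Its update direction is

$$
\widehat\nabla_\tau(x)=\nabla_xF(x,y)+\tau\,\frac{\nabla_xf(x,y)-\nabla_xf(x,z)}{f(x,z)+\tau^2-f(x,y)}.\tag{3}
$$

## 3 A Family of Hard Bi-level Problems

Fix an even $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

We first build an LL objective with a prescribed solution $g(x)$. At distance about $s_j$ from that solution, the objective is expressed through a proxy $g_j$. The proxy is close to $g$ in value, but its gradient may be very different. Set $q(t)=\frac12t^2(\beta(t)-\beta(2t))$.

**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. Let $s_j=s_02^{-j}$ for $j\in\mathbb Z$, with $s_0>0$. Let $g,g_j:\mathbb R^m\to\mathbb R$ be $C^\infty$ functions such that $g_j=g$ for $j\ge J$ and

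$$
|g_j-g|\le c_0s_j,\qquad \|\nabla^rg_j\|\le Cs_j^{1-r}\quad(r=1,2,3).\tag{4}
$$

Define

$$
f(x,y)=\sum_{j\in\mathbb Z}s_j^2\,q\Big(\frac{y-g_j(x)}{s_j}\Big),\qquad y\in\mathbb R.\tag{5}
$$

1. The function $f$ is $C^\infty$, with $\frac12\le\partial_y^2f\le\frac32$, $y^*=g$ and $f^*\equiv0$. Moreover $\|\nabla^2f\|\le C'$ and $\|\nabla^3f\|\le C'/s_J$, where $C'$ depends only on $C$.
2. Near a point with $t:=y-g(x)\ne0$, only the terms with $|t|/3<s_j<5|t|/2$ can be nonzero. There are at most three of them.

Our proxies hide a linear function by adding a bounded perturbation to it. Let $\gamma$ be a small absolute constant, to be fixed in Proposition 2. For small $\epsilon$ and finite $\rho\ge\epsilon^{-4}$, put

$$
\delta=\epsilon/\gamma^4,\qquad T=\lfloor\delta^{-2}\rfloor,\qquad J=\lfloor\tfrac13\log_2\rho\rfloor,\qquad s_j=\delta^22^{-j}.
$$

**Definition 2.** A *lock* is a pair $(w,\eta)$, with $w\in\mathbb R^d$ and $\eta\in C^\infty(\mathbb R^d)$, such that $\|w\|\le2$ and $\|\nabla^r\eta\|\le1$ everywhere for $r=0,1,2,3$. We associate with it the function

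$$
\psi(\zeta)=\delta\langle w,\zeta\rangle+\eta(\zeta).
$$

An instance has $T$ stages. Stage $i$ has a lock $(w_i,\eta_i)$, a bit string $b_i\in\{0,1\}^J$, and a center $u_i$ in the unit ball of $\mathbb R^k$. Write

$$
x/\delta=\xi=(\xi_0,\xi_1,\dots,\xi_T)\in\mathbb R^d\times(\mathbb R^k)^T.
$$

If $m>d+Tk$, the instance ignores the remaining coordinates.

**Selecting a stage.** Let $\vartheta(r)=\exp(-4r^2/(1-4r^2))$ for $0\le r<1/2$, and $\vartheta(r)=0$ for $r\ge1/2$. Define

$$
r_i=\|\xi_i-u_i\|,\quad \theta_i=\vartheta(r_i),\quad D_i=\theta_i+\sum_{l<i}(1-\theta_l),\quad \omega_i=\beta(8D_i)\,\beta(\|\xi_0\|).
$$

Thus $D_i$ is small when the first $i-1$ centers have been reached and the $i$-th has not. For $i<i'$ we have $D_i+D_{i'}\ge1$, so the closed sets $\{D_i\le1/3\}$ are disjoint.

**UL objective.** Let $V:[0,\infty)\to\mathbb R$ satisfy $V(0)=V'(0)=0$ and $V''=1-\beta$. Set

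$$
\begin{aligned}
B(\xi)&=\tfrac12\|\xi_0\|^2+\sum_{i=1}^T\big(V(\|\xi_i\|)-\theta_i\big),\\
P(\xi)&=-\gamma^3\sum_{i=1}^T\omega_i\,\beta\big(8\|\xi_0/\gamma-w_i\|\big)\,e^{-r_i^2},\\
F(x,y)&=y+\delta^2\big(B(\xi)+P(\xi)\big).
\end{aligned}\tag{6}
$$

**LL objective.** Let $a_l=\frac14+\frac1{12(l+1)}$ for $l\ge0$. For $l\ge1$, put

$$
\sigma_l(D)=\beta\Big(1+\frac{(D-a_l)_+}{a_{l-1}-a_l}\Big).
$$

This smooth function equals 1 for $D\le a_l$ and 0 for $D\ge a_{l-1}$. Define $f$ by (5), with

$$
\begin{aligned}
g(x)&=\gamma\delta^2\sum_{i=1}^T\Big[\sum_{l=1}^J2^{-l}b_{il}\sigma_l(D_i)-\omega_i\langle w_i,\xi_0\rangle\Big],\\
g_j(x)&=\gamma\delta^2\sum_{i=1}^T\Big[\sum_{l=1}^j2^{-l}b_{il}\sigma_l(D_i)-\omega_i\,2^{-j}\psi_i(2^j\xi_0/\delta)\Big]\quad(1\le j<J).
\end{aligned}\tag{7}
$$

We take $g_j=0$ for $j\le0$ and $g_j=g$ for $j\ge J$.

In stage $i$, the true gradient of $\varphi$ moves $\xi_0$ toward $\gamma w_i$. There the term $P$ becomes active and moves $\xi_i$ toward $u_i$. An algorithm must therefore learn $w_i$. It can do so through $\psi_i$, or by solving the LL problem to accuracy about $s_J$, which requires learning the bits $b_i$.

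In the proofs we sometimes *remove* a center $u_i$. This means replacing both $\theta_i$ and $e^{-r_i^2}$ by zero in every formula.

**Proposition 2.** There are absolute constants $\gamma\le1/100$ and $L_0$ such that the following hold for all sufficiently small $\epsilon$ and all choices of $d$, $k$, locks, bits and centers.

1. Condition (4) holds, also when some centers are removed.
2. The instance belongs to $\mathcal P(m,\rho)$ whenever $L\ge L_0$.
3. Every $\epsilon$-stationary point has $r_i<1/2$ for all $i$.

## 4 Theoretical Investigations

We now bound the number of queries needed in each stage. All proofs are in the Appendix.

**Definition 3.** A query has *type $i$* if $D_i\le1/3$. It *finds* $u_i$ if $r_i\le1/2$. A query with $D_i\le1/4$ is *deep* if $|y-g(x)|<3s_J$, and it *unlocks* stage $i$ if $\|\xi_0/\gamma-w_i\|\le1/4$.

A query has at most one type. Its answer depends on the lock and bits of stage $i$ only if it has type $i$. The first lemma shows that deep queries are expensive in every stage.

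**Lemma 1.** Fix a deterministic algorithm and all parameters except $b_i$, allowing removed centers. If $b_i$ is uniform on $\{0,1\}^J$, then the probability that one of the first $N$ queries of type $i$ is deep is at most $C_1N/J$, for an absolute constant $C_1$.

Next we construct a lock that resists randomized algorithms. Let

$$
p(\zeta)=d^{-1/2}(\cos\zeta_1,\sin\zeta_1,\dots,\cos\zeta_d,\sin\zeta_d),
$$

a unit vector in $\mathbb R^{2d}$. For a homogeneous polynomial $H$, let $\|H\|_{\rm B}$ be the Frobenius norm of its symmetric coefficient tensor.

**Lemma 2.** Let $\zeta^t,v^t\in\mathbb R^d$ for $t=1,\dots,\nu$, where $16\nu^2\le d$. There are a subspace $E\subset\mathbb R^d$ of dimension $\lceil d/2\rceil$ and a linear map $a\mapsto H_a$ from $E$ to homogeneous polynomials of degree $2d+2$ on $\mathbb R^{2d}$ with the following properties. For all $a\in E$ we have $\|H_a\|_{\rm B}^2\le8\nu\|a\|^2$, and $h_a=H_a\circ p$ satisfies

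$$
\langle a,\zeta^t\rangle=0,\quad h_a(\zeta^t)=0,\quad \nabla h_a(\zeta^t)=a,\quad \nabla^2h_a(\zeta^t)v^t=0\qquad(t\le\nu).
$$

A *probe* of a pair $(w,\eta)$ at $(\zeta,v)$ returns $\langle w,\zeta\rangle$, $\psi(\zeta)$, $\nabla\psi(\zeta)$ and $\nabla^2\psi(\zeta)v$. Lemma 2 lets us change $w$ and compensate in $\eta$ without changing any probe answer.

**Lemma 3.** Let $\delta$ be sufficiently small and $d=\lceil\delta^{-4}\rceil$. There is a random pair $(w,\eta)$ such that:

1. It is a lock with probability at least $1-e^{-cd}$.
2. For any strategy making $\nu\le c\delta^{-2}/\ln(1/\delta)$ adaptive probes, the probability that some probe point is within distance $1/4$ of $w$ is at most $\nu e^{-d/7}$.

Summing over the stages gives the main result.

**Theorem 1.** There are absolute constants $L_0,c,\epsilon_0>0$ such that the following hold for $L\ge L_0$, $0<\epsilon\le\epsilon_0$ and $\rho\in[\epsilon^{-4},\infty]$.

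1. Let $m\ge\epsilon^{-2}\ln(1/\epsilon)$. A deterministic algorithm that finds an $\epsilon$-stationary point on every problem in $\mathcal P(m,\rho)$ needs, in the worst case, at least
$$c\,\epsilon^{-2}\min\{\ln\rho,\ m\}\quad\text{queries.}$$
2. Let $m\ge\epsilon^{-4}$. A randomized algorithm that does so with probability at least $2/3$ on every problem needs, in the worst case, at least
$$c\,\epsilon^{-2}\min\Big\{\ln\rho,\ \frac{\epsilon^{-2}}{\ln(1/\epsilon)}\Big\}\quad\text{queries.}$$

Both statements remain true for the subclass with $F,f\in C^\infty$, $n=1$, $\frac12\le\partial_y^2f\le\frac32$ and $f^*\equiv0$.

## 5 Complexity Analysis

This section shows that Theorem 1 is nearly sharp. The next lemma adapts the penalty estimates of Kwon et al. (2023) and Chen et al. (2025) to the barrier.

**Lemma 4.** Under Assumption 1, for $\tau$ sufficiently small in terms of $L$, the function $\varphi_\tau$ is $C^1$ and

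$$
|\varphi_\tau-\varphi|\le C\tau,\qquad \|\nabla\varphi_\tau-\nabla\varphi\|\le C\min\{1,(1+\rho)\tau\}.
$$

Starting within distance $R$ of $y^*(x)$, the two inner loops of BVFIM achieve $\|\widehat\nabla_\tau(x)-\nabla\varphi_\tau(x)\|\le C\tau$ in $O(\ln((2+R)/\tau))$ queries.

Without a bound on $\rho$, the error $\nabla(\varphi_\tau-\varphi)$ need not be small. It is, however, bounded, and it is the gradient of a uniformly small function. Its average over a ball is therefore small, by the smoothing identity of Flaxman et al. (2005). This suggests the following modification.

**Algorithm 1 (Perturbed BVFIM).** Given $\tau,r,\alpha,K$, set $x_0=0$. For $l=0,\dots,K-1$:

1. Draw $u$ uniformly from the unit ball of $\mathbb R^m$.
2. Compute $\widehat\nabla_\tau(x_l+ru)$ by (3), starting from the previous $z$ (initially $0$).
3. Set $x_{l+1}=x_l-\alpha\widehat\nabla_\tau(x_l+ru)$.

Return one of $x_0,\dots,x_{K-1}$ uniformly at random.

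**Theorem 2.** Under Assumption 1 and for $0<\epsilon\le1/2$, each method in Table 2, suitably tuned, finds an $\epsilon$-stationary point within the stated number of queries. None uses Hessian-vector products.

**Table 2.** Upper bounds.

| Method | Guarantee | Queries |
|---|---|---|
| BVFIM, for $\rho<\infty$ | deterministic | $O(\epsilon^{-2}\ln((1+\rho)/\epsilon))$ |
| Finite differences of $\varphi$ | deterministic | $O(m\epsilon^{-2}\ln(m/\epsilon))$ |
| Algorithm 1 | probability $\ge2/3$ | $O(\epsilon^{-4}\ln(m/\epsilon))$ |

In the range of Theorem 1, the remaining gap is at most a factor $O(\ln(m/\epsilon))$ for deterministic algorithms and $O(\ln(1/\epsilon)\ln(m/\epsilon))$ for randomized ones. We also obtain a bound on the cost of one direction, which is the quantity compared in Table 2 of Liu et al. (2021).

**Corollary 1.** Suppose that a procedure receives any $x$ and a point within distance 1 of $y^*(x)$, makes at most $N$ queries, and estimates $\nabla\varphi(x)$ with mean squared error at most $\epsilon^2/100$ on every problem in $\mathcal P(m,\rho)$. Let $\epsilon$ be sufficiently small in terms of $L$. Under the respective conditions of Theorem 1,

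$$
N=\Omega(\min\{\ln\rho,m\})\quad\text{if it is deterministic},\qquad
N=\Omega\Big(\min\Big\{\ln\rho,\frac{\epsilon^{-2}}{\ln(1/\epsilon)}\Big\}\Big)\quad\text{if it is randomized}.
$$

The implied constants depend only on $L$.

## 6 A Toy Example

The basic obstruction is visible with $m=n=1$. For small $a>0$, let

$$
F(x,y)=y+\tfrac12x^2,\qquad f(x,y)=\tfrac12y^2-a\,xy\,\beta(y/x),
$$

where the last term is zero at $x=0$. That term is homogeneous of degree two and smooth away from the origin. Hence $\nabla f$ is Lipschitz and, for small $a$, the function $f(x,\cdot)$ is strongly convex.

Since $\partial_yf=y-ax$ when $|y|<|x|$, we have $y^*(x)=ax$ and $\varphi(x)=ax+x^2/2$. But $\partial_xF(0,y)=\partial_xf(0,y)=0$ for every $y$. So BVFIM started at $x=0$ never moves, whatever its barrier weights, regularizers and inner accuracy, although $\varphi'(0)=a$.

This example is not $C^2$, but it meets the assumptions of Liu et al. (2021). It is consistent with their theorem, which concerns global minimizers. A random perturbation escapes this particular trap at once. The locks of Lemma 3 are what make the difficulty persist under randomization.

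## 7 Conclusions

A bi-level method can avoid evaluating the LL Hessian, but its worst-case cost still depends on the regularity of that Hessian. In the parameter range of Theorem 1, the extra factor over $\epsilon^{-2}$ grows as $\ln\rho$. Up to logarithms, it saturates at $m$ for deterministic algorithms and at $\epsilon^{-2}$ for randomized ones. Our model charges for LL solves and does not include an oracle for the exact point $y^*(x)$. The remaining logarithmic gaps, smaller dimensions, and the joint dependence on the condition number are left open.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

The function $q$ is supported in $\{1/2\le|t|\le2\}$, and telescoping gives

$$
\sum_js_j^2q(t/s_j)=t^2/2.\tag{8}
$$

Write $t=y-g(x)$. The argument of the $j$-th term of (5) is $t/s_j+e_j$, where $|e_j|\le c_0$. Take $c_0\le1/20$. The term then vanishes unless $0.45\le|t|/s_j\le2.05$.

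Suppose $t\ne0$ at a given point. If $|t|/s_j\le0.4$ or $|t|/s_j\ge3$ there, the term vanishes wherever $t$ has changed by less than ten percent. The remaining $s_j$ lie in an interval whose endpoints have ratio $7.5<8$. This proves part 2, and smoothness where $t\ne0$.

Where $|t|<0.4s_J$, the terms with $j\le J$ vanish in both (5) and (8), and the other terms agree. So $f=t^2/2$ there. In particular $f$ is smooth everywhere, and $f=\partial_yf=0$ at $y=g(x)$.

For $t\ne0$, comparison with (8) gives

$$
|\partial_y^2f-1|\le3c_0\|q'''\|_\infty\le\tfrac12
$$

for small $c_0$. Hence $y^*=g$ and $f^*=0$.

It remains to bound the derivatives. By (4), the argument of the $j$-th term has $r$-th derivative $O(s_j^{-r})$. The term itself therefore has $r$-th derivative $O(s_j^{2-r})$, for $r=2,3$. Where $|t|\ge0.4s_J$, at most three terms contribute, and each has $s_j>s_J/8$. This gives the stated bounds there. Where $|t|<0.4s_J$, they follow by differentiating $t^2/2$ and using (4) for $g=g_J$. ∎

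### A.2 Proof of Proposition 2

In this proof, $C$ does not depend on $\gamma$.

**Bounds in the variable $\xi$.** The functions $\vartheta(\|\cdot\|)$, $\beta(\|\cdot\|)$ and $e^{-\|\cdot\|^2}$ are smooth, rapidly decaying functions of the squared norm. Their derivatives up to order three are thus bounded independently of the dimension.

The summands of $D_i$ involve disjoint blocks of variables, so $\|\nabla^2D_i\|,\|\nabla^3D_i\|\le C$. Since $D_i$ is nonnegative with bounded Hessian, $\|\nabla D_i\|^2\le CD_i$. Consequently the derivatives of $\omega_i$ up to order three are bounded by $C$, and those of $\sigma_l(D_i)$ by $Cl^6$. This remains true when centers are removed.

Near any point, at most one index $i$ contributes to $P$ or to (7). Also $\sum_l2^{-l}l^6<\infty$ and $0\le V''\le1$. With $\hat g(\xi)=g(\delta\xi)/\delta^2$, we obtain

$$
|\hat g|\le5\gamma,\quad \|\nabla^r\hat g\|\le C\gamma\ \ (r\le3),\quad |P|\le\gamma^3,\quad \|\nabla P\|\le C\gamma^2,\quad \|\nabla^2P\|+\|\nabla^2B\|\le C.\tag{9}
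$$

**Part 1.** Take $5\gamma\le c_0$. For $j\le0$, condition (4) follows from $|g|\le5\gamma s_0$. For $1\le j<J$,

$$
g_j-g=-\gamma\delta^2\sum_i\sum_{l=j+1}^J2^{-l}b_{il}\sigma_l(D_i)-\gamma s_j\sum_i\omega_i\,\eta_i(\delta\xi_0/s_j).
$$

Hence $|g_j-g|\le2\gamma s_j$.

For $j\ge1$ we have $s_j\le\delta\le1$. The function $g$ and the first sum have $r$-th derivatives in $x$ of size at most $C\delta^{2-r}\le Cs_j^{1-r}$. In the second sum, $\delta\xi_0$ is the first block of $x$, so the product rule gives the same bound. This proves (4) for all $j$.

**Part 2.** By Proposition 1,

$$
\varphi(x)=\delta^2\Phi(x/\delta),\qquad \Phi=B+P+\hat g.
$$

The Hessians of $F$, $f$ and $\varphi$ are bounded by an absolute constant, $\partial_yF=1$, and $|y^*(0)|\le5\gamma\delta^2$. Since $B(0)\le0$ and $B\ge-T$, we have $\varphi(0)-\inf\varphi\le\delta^2(T+C)\le C$. Finally, for small $\epsilon$,

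$$
\|\nabla^3f\|\le C2^J\delta^{-2}\le C\rho^{1/3}\epsilon^{-2}\le C\rho^{5/6}\le\rho.
$$

**Part 3.** An $\epsilon$-stationary point has $\|\nabla\Phi\|\le\gamma^4$, and so $\|\nabla B\|\le C\gamma$ by (9). In particular $\|\xi_0\|\le C\gamma$.

When $r_l>0$, let $\partial_l$ denote differentiation in block $l$ in the direction $(\xi_l-u_l)/r_l$. The function $V(\|\cdot\|)$ is convex and vanishes at $u_l$. Therefore

$$
\partial_lB\ \ge\ |\vartheta'(r_l)|+\frac{V(\|\xi_l\|)}{r_l}\ \ge\ |\vartheta'(r_l)|+\frac{(r_l-3)_+^2}{2r_l}.\tag{10}
$$

As $\vartheta'(0)=0$, it follows that $\sum_l\vartheta'(r_l)^2\le C\gamma^2$. For small $\gamma$, it also follows that every $r_l\le6$.

For $r<1/2$ we have $|\vartheta'(r)|=8r\vartheta(r)/(1-4r^2)^2$. This gives two estimates:

- If $\vartheta(r)>1/2$, then $\vartheta'(r)^2\ge4r^2/(1-4r^2)\ge1-\vartheta(r)$.
- If $\vartheta(r)\le1/2$, then $r\ge1/4$ and $|\vartheta'(r)|\ge\vartheta(r)$.

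Suppose that some $\theta_i\le1/2$, and take the least such $i$. The two estimates give $D_i\le C\gamma<1/8$. Near the point, we therefore have $\omega_i=1$ and $\hat g=\text{const}-\gamma\langle w_i,\xi_0\rangle$. Hence

$$
\|\xi_0-\gamma w_i\|\le\|\nabla\Phi\|+\|\nabla P\|\le C\gamma^2<\gamma/8.
$$

It follows that $P=-\gamma^3e^{-r_i^2}$ near the point. Using (10) and $1/4\le r_i\le6$, we get

$$
\partial_i\Phi\ge2\gamma^3r_ie^{-r_i^2}\ge\tfrac12e^{-36}\gamma^3>\gamma^4
$$

for small $\gamma$, a contradiction. Thus every $\theta_i>1/2$, and every $r_i<1/2$. ∎

From now on, $\gamma$ is fixed and constants may depend on it.

## B Proofs for Section 4

### B.1 Proof of Lemma 1

We expose the bits of $b_i$ in order as the algorithm runs. Let $\tilde g_K$ be $g$ with all bits of $b_i$ after the $K$-th set to zero. Then $|g-\tilde g_K|\le\gamma s_K$. Call a query of type $i$ *settled at level $K<J$* if

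$$
D_i>a_K\qquad\text{or}\qquad |y-\tilde g_K(x)|\ge4s_K.
$$

In the first case $D_i>1/4$, and $\sigma_l(D_i)$ vanishes near the query for all $l>K$. In the second case $|y-g(x)|\ge3s_K$, so by Proposition 1 only terms with $j<K$ contribute near the query. In both cases the query is not deep, and its answer is determined by the first $K$ bits.

At each query of type $i$, expose further bits until the query is settled or all $J$ bits are exposed. Other queries need no bits. The unexposed bits therefore remain independent and uniform given the history.

Suppose that $K$ bits are exposed when a query arrives. Bit $K+r+1$ is exposed at this query only if

$$
D_i\le a_{K+r}\qquad\text{and}\qquad |y-\tilde g_{K+r}(x)|<4s_{K+r}.
$$

Under the first condition, $\sigma_l(D_i)=1$ for all $l\le K+r$. Then $\tilde g_{K+r}(x)$ is uniform on $2^r$ points with spacing $\gamma s_{K+r}$. The second condition thus has probability at most $(8/\gamma+1)2^{-r}$.

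Summing over $r\ge0$, each query exposes at most $C_1=2(8/\gamma+1)$ bits in conditional expectation. A deep query requires all $J$ bits to be exposed. Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 2

We use the following standard facts. The norm $\|\cdot\|_{\rm B}$ is invariant under orthogonal changes of variables, and is at most the Frobenius norm of any tensor representing the polynomial. Distinct monomials are orthogonal, and $\|p^\alpha\|_{\rm B}^2=\alpha!/|\alpha|!$. In particular, for a coordinate $p_e$,

$$
\|p_ep^\alpha\|_{\rm B}^2=\frac{\alpha_e+1}{|\alpha|+1}\|p^\alpha\|_{\rm B}^2.\tag{11}
$$

We first obtain all conclusions except the Hessian condition for $R=2\nu$ arbitrary points $\zeta^1,\dots,\zeta^R$. Let $p^t=p(\zeta^t)$, let $U$ be their span, and let $P_U$ be the orthogonal projection onto $U$.

**Interpolating the constant 1.** Let $\Pi$ be the orthogonal projection onto the span of the tensors $(p^t)^{\otimes d}$. Set

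$$
Q(p)=\|\Pi p^{\otimes d}\|^2.
$$

This polynomial is homogeneous of degree $2d$, depends only on $P_Up$, and equals 1 at each $p^t$. Its coefficients are represented by $\Pi$, so $\|Q\|_{\rm B}^2\le\operatorname{rank}\Pi\le R$.

For $i\le d$, put

$$
\Gamma_i=\|Q\cdot(P_Up)_{2i-1}\|_{\rm B}^2+\|Q\cdot(P_Up)_{2i}\|_{\rm B}^2.
$$

Passing to an orthonormal basis of $U$ and applying (11) gives

$$
\sum_i\Gamma_i=\frac{2d+\dim U}{2d+1}\|Q\|_{\rm B}^2\le2R.
$$

Hence at most $d/4$ indices have $\Gamma_i>8R/d$.

**The subspace.** Let $A_a$ be block diagonal, with blocks $a_i\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Impose the following linear conditions on $a$:

$$
a_i=0\ \text{ whenever }\Gamma_i>8R/d,\qquad \langle a,\zeta^t\rangle=0\ \text{ for all }t,\qquad P_UA_aP_U=0.
$$

Since $A_a$ is skew-symmetric, there are at most $d/4+R+R(R-1)/2\le d/2$ conditions. Choose $E$ of dimension $\lceil d/2\rceil$ in their solution space, and define

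$$
H_a(p)=d\,Q(p)\,\langle p,A_aP_Up\rangle.
$$

**Values and gradients.** At $p^t$, the last factor vanishes and has gradient $A_ap^t$. Hence $h_a(\zeta^t)=0$. Since $\partial_ip(\zeta)=A_{e_i}p(\zeta)$ for the standard basis vector $e_i$,

$$
\partial_ih_a(\zeta^t)=d\,\langle A_{e_i}p^t,A_ap^t\rangle=a_i.
$$

**Norm.** The vector $A_aP_Up$ lies in $U^\perp$. In a basis adapted to $U\oplus U^\perp$, every monomial of $H_a$ therefore contains exactly one coordinate of $U^\perp$, to the first power. By (11),

$$
\|H_a\|_{\rm B}^2=\frac{d^2}{2d+2}\sum_{j=1}^{2d}\|Q\cdot(A_aP_Up)_j\|_{\rm B}^2
=\frac{d^2}{2d+2}\sum_ia_i^2\Gamma_i\le4R\|a\|^2.
$$

**Hessian condition.** Apply this construction to the $2\nu$ points $\zeta^t$ and $\zeta^t+sv^t$, and let $s\downarrow0$. Choose an orthonormal basis of each resulting subspace. By the norm bound, the bases and their polynomials converge along a subsequence. The properties at $\zeta^t$ pass to the limit. Dividing the identity $\nabla h_a(\zeta^t+sv^t)-\nabla h_a(\zeta^t)=0$ by $s$ gives $\nabla^2h_a(\zeta^t)v^t=0$ in the limit. ∎

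### B.3 Proof of Lemma 3

Let $\ell=2d+2$. Take $w\sim N(0,I/d)$ and an independent tensor $W\in(\mathbb R^{2d})^{\otimes\ell}$ with independent standard Gaussian entries. Set

$$
Z(\zeta)=\langle W,p(\zeta)^{\otimes\ell}\rangle,\qquad \eta=Z/M,\qquad M=C_2\sqrt{d\ln d},
$$

where $C_2$ is a large absolute constant.

**Part 1.** Let $\Omega$ be the sum of $\ell$ independent vectors uniform on $\{\pm e_1,\dots,\pm e_d\}$. The covariance of $Z$ is

$$
\Big(\frac1d\sum_i\cos(\zeta_i-\zeta_i')\Big)^\ell=\mathbb E\cos\langle\Omega,\zeta-\zeta'\rangle.
$$

For a unit vector $v$,

$$
\mathbb E\cosh\langle\Omega,v\rangle=\Big(\frac1d\sum_i\cosh v_i\Big)^\ell\le(1+1/d)^\ell\le e^4.
$$

By Hölder's inequality, for $r\le3$ and unit vectors $v^1,\dots,v^r$,

$$
\operatorname{Var}\big(\nabla^rZ(\zeta)[v^1,\dots,v^r]\big)=\mathbb E\prod_{j\le r}\langle\Omega,v^j\rangle^2\le C.
$$

Let $S_r=\sup_\zeta\|\nabla^rZ(\zeta)\|$. The function $Z$ is a trigonometric polynomial whose frequencies have norm at most $\ell$. Bernstein's inequality, applied along lines, shows that $\nabla^rZ$ is $\ell S_r$-Lipschitz.

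Take a $1/(4\ell)$-net of $[0,2\pi]^d$ and $r$ copies of a $1/12$-net of the unit sphere. Rounding all arguments to these nets changes the derivative by at most $S_r/2$. So $S_r$ is at most twice the maximum absolute value of $e^{Cd\ln d}$ centered Gaussians of bounded variance. For large $C_2$, a union bound gives $\max_{r\le3}S_r\le M$ with probability at least $1-e^{-d}$. Also $\|w\|\le2$ with probability at least $1-e^{-d/2}$. This proves part 1.

**Part 2.** We may fix the random seed of the strategy. The vector $X=(\sqrt d\,w,W)$ is standard Gaussian, and each probe is a linear measurement of it.

Given the full transcript, $X$ is a fixed vector plus a standard Gaussian on the common kernel $\mathcal K$ of the measurements. This holds for adaptive measurements by induction, because each measurement is fixed once the earlier answers are given.

For a small enough constant in the bound on $\nu$, we have $16\nu^2\le d$ and $8\nu\delta^2M^2\le d$. Apply Lemma 2 to the probes in the transcript, and identify $H_a$ with its symmetric tensor. For $a\in E$, let

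$$
Y_a=(\sqrt d\,a,\,-\delta MH_a).
$$

Adding $Y_a$ to $X$ changes $w$ by $a$ and changes $\psi$ by $\delta(\langle a,\cdot\rangle-h_a)$. By Lemma 2, no probe answer changes. Thus the vectors $Y_a$ form a subspace $\mathcal K_0\subset\mathcal K$ of dimension $d'=\lceil d/2\rceil$, and

$$
\|Y_a\|^2\le(d+8\nu\delta^2M^2)\|a\|^2\le2d\|a\|^2.
$$

Condition also on the component of $X$ orthogonal to $\mathcal K_0$. Then $w=w_0+a$, where $w_0$ is fixed and $Y_a$ is standard Gaussian on $\mathcal K_0$.

For a given probe point $\zeta^t$, the event $\|w-\zeta^t\|\le1/4$ confines $a$ to a ball of radius $1/4$ in $E$. It therefore confines $Y_a$ to a ball of radius $\sqrt{2d}/4\le\sqrt{d'}/2$. A centered ball has the largest Gaussian measure among balls of a given radius. By the Chernoff bound, the event has probability at most

$$
\Pr(\chi^2_{d'}\le d'/4)\le(e^{3/4}/4)^{d'/2}\le e^{-d/7}.
$$

A union bound over the probes finishes the proof. ∎

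### B.4 Proof of Theorem 1

The classes increase with $\rho$, so the case $\rho=\infty$ follows by taking a sufficiently large finite $\rho$. We have $T\asymp\epsilon^{-2}$ and $J\asymp\ln\rho$, and $J\to\infty$ as $\epsilon\to0$. By Proposition 2, a successful algorithm finds every center.

We use the following consequence of (5)–(7).

> $(*)$ If a query neither finds $u_i$ nor unlocks stage $i$, its answer is unchanged when $u_i$ is removed.

Indeed, both $\theta_i$ and the $i$-th term of $P$ vanish near such a query.

**Part 1: deterministic algorithms.** Set

$$
d=\lfloor m/2\rfloor,\qquad k=\lceil\log_2(Tm)\rceil,\qquad N=\min\{d-1,\lfloor J/(2C_1)\rfloor\}.
$$

The condition on $m$ gives $\epsilon^{-2}\le3m/\ln m$ and $k\le4\ln m$. Thus $Tk\le12\gamma^8m\le m/2$, and the construction fits in dimension $m$.

Fix an algorithm. Suppose that it succeeds with fewer than $TN$ queries, and impose this limit on all of its runs. We choose the stages in order. Initially all centers are removed, and all locks and bits are zero.

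Suppose that the stages before $i$ have been chosen. By Lemma 1, we can choose $b_i$ so that none of the first $N$ queries of type $i$ is deep. Call the resulting instance $I_i$. Let $\mathcal R_i$ be the run on $I_i$ through its $N$-th query of type $i$, or the entire run if there is no such query.

Choose a unit vector $w_i$ orthogonal to the $\xi_0$-parts of all queries of type $i$ in $\mathcal R_i$. This is possible because $N<d$. Set

$$
\eta_i(\zeta)=-\delta\langle w_i,\zeta\rangle\,\beta(2\delta\langle w_i,\zeta\rangle).
$$

For small $\delta$ this is a lock, and $\psi_i$ vanishes in a neighborhood of $w_i^\perp$.

Choose $u_i$ so that no query in $\mathcal R_i$ finds it. This is possible because each query excludes at most a fraction $2^{-k}$ of the unit ball, and $TN<2^k$.

We check that these choices preserve every answer in $\mathcal R_i$. First insert the new lock. It is irrelevant at queries with $D_i>1/4$. At the other queries, $\langle w_i,\xi_0\rangle=0$, so $g(x)$ is unchanged and the query is still not deep. Only terms with $j<J$ then contribute to $f$, and those terms are unchanged near the query. Next insert $u_i$. Every query of type $i$ in $\mathcal R_i$ has $\|\xi_0/\gamma-w_i\|\ge1$, so $(*)$ applies.

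All queries in $\mathcal R_i$ have $\theta_i=0$, and hence $D_l\ge1$ for $l>i$. The choice of $b_{i+1}$ therefore does not affect them, and $\mathcal R_i$ is an initial segment of $\mathcal R_{i+1}$. By induction, each $\mathcal R_i$ is an initial segment of the run on the final instance, with the same answers and types.

That run has fewer than $TN$ queries, and the types are disjoint. So some $\mathcal R_i$ has fewer than $N$ queries of type $i$. It is then the entire run, and it never finds $u_i$. This contradicts success.

**Part 2: randomized algorithms.** Set

$$
d=\lceil\delta^{-4}\rceil,\qquad
N=\Big\lfloor c_1\min\Big\{J,\frac{\delta^{-2}}{\ln(1/\delta)}\Big\}\Big\rfloor,\qquad
k=\lceil\log_2(100TN)\rceil,
$$

where $c_1$ is a small absolute constant. For small $\epsilon$, we have $N\ge1$ and $d+Tk\le\epsilon^{-4}\le m$.

Draw all parameters independently: centers and bits uniformly, and the pairs $(w_i,\eta_i)$ as in Lemma 3. The event $\mathcal G$ that all pairs are locks has probability at least $1-Te^{-cd}\ge0.99$.

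Consider an algorithm limited to $TN/2$ queries, and fix its seed. Let $\mathcal E_i$ be the event that $\mathcal G$ holds, that the run has at most $N$ queries of type $i$, and that it finds $u_i$. On $\mathcal E_i$, at least one of the following occurs:

- (a) A query finds $u_i$, and no earlier query unlocks stage $i$.
- (b) One of the first $N$ queries of type $i$ is deep.
- (c) One of the first $N$ queries of type $i$ unlocks stage $i$, and none of them is deep.

We bound the probability of each, intersected with $\mathcal G$, by $0.01$.

For (a), fix all parameters except $u_i$. By $(*)$, the first query that finds $u_i$ also occurs in the run with $u_i$ removed. That run is independent of $u_i$, so the probability is at most $TN2^{-k}\le0.01$.

For (b), Lemma 1 gives the bound $C_1N/J\le0.01$.

For (c), fix all parameters except $(w_i,\eta_i)$, with the other pairs being locks. We simulate the algorithm using probes of $(w_i,\eta_i)$. A query with $D_i>1/4$ needs no probe. A query with $D_i\le1/4$ is handled as follows.

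1. Probe at $\xi_0/\gamma$. This gives $\langle w_i,\xi_0\rangle$, and hence $t=y-g(x)$. Halt if $|t|<3s_J$.
2. Otherwise, Proposition 1 identifies at most three relevant indices $j$, all less than $J$. For each such $j\ge1$, probe at $2^j\xi_0/\delta$, using the first block of the query direction. By the chain rule, these probes determine the answer for $f$.
3. Compute the answer for $F$ with the $i$-th term of $P$ omitted.

Halt after $N$ such queries. This strategy is defined whether or not the pair is a lock, and it uses at most $4N$ probes.

On $\mathcal G$ and (c), the simulation agrees with the true run until the first unlocking query is issued. It then probes within distance $1/4$ of $w_i$. By Lemma 3, this has probability at most $4Ne^{-d/7}\le0.01$.

Thus $\Pr(\mathcal E_i)\le0.03$. At least $T/2$ stages receive at most $N$ queries, so success on $\mathcal G$ forces at least $T/2$ of the events $\mathcal E_i$. Markov's inequality gives

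$$
\Pr(\text{success}\mid\mathcal G)\le0.06/0.99<1/10.
$$

Averaging over the seed, there is a fixed instance in $\mathcal P(m,\rho)$ on which the algorithm succeeds with probability less than $1/10$.

In both parts, the additional properties of the instance follow from Proposition 1. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 4

Fix $x$ and write $y^*=y^*(x)$. For a point $z$ with $e:=f(x,z)-f^*(x)\le\tau^2$, define

$$
S_e(y)=f^*(x)+e+\tau^2-f(x,y),\qquad \Psi_e(y)=F(x,y)-\tau\ln(S_e(y)/\tau^2).
$$

On the convex domain $\{S_e>0\}$, strong convexity gives $\|y-y^*\|\le C\tau$ and $\|\nabla_yf\|\le C\tau$. The barrier is a convex function of the value of $f$, with slope $\tau/S_e\ge1/(2\tau)$. Hence $\Psi_e$ is $c/\tau$-strongly convex for small $\tau$.

The function $F(x,\cdot)$ varies by at most $C\tau$ on this domain, and $S_e(z)=\tau^2$. There is therefore a constant $c_2>0$ such that

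$$
\Psi_e(y)\le\Psi_e(z)\quad\Longrightarrow\quad S_e(y)\ge c_2\tau^2.\tag{12}
$$

**Approximation.** For $e=0$, the barrier is nonnegative and vanishes at $y^*$. Thus $0\le\varphi-\varphi_\tau\le C\tau$.

Let $y_\tau$ be the unique minimizer of $\Psi_0$, and set $\lambda=\tau/S_0(y_\tau)$. By (12), $\lambda\le C/\tau$. The minimizer is interior and continuous in $x$. As in Proposition 1 of Liu et al. (2021), Danskin's theorem shows that $\varphi_\tau$ is $C^1$, with

$$
\nabla\varphi_\tau(x)=\nabla_xF(x,y_\tau)+\lambda\big(\nabla_xf(x,y_\tau)-\nabla_xf(x,y^*)\big).\tag{13}
$$

The second term has norm at most $C$. The implicit function theorem gives

$$
\nabla\varphi=\nabla_xF-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla_yF\quad\text{at }(x,y^*),
$$

whose second term is also bounded by $C$. Hence $\|\nabla\varphi_\tau-\nabla\varphi\|\le C$.

Now let $\rho<\infty$ and put $v=\lambda(y_\tau-y^*)$. Expanding the optimality condition $\nabla_yF+\lambda\nabla_yf=0$ about $y^*$ gives

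$$
\nabla^2_{yy}f(x,y^*)\,v=-\nabla_yF(x,y^*)+O((1+\rho)\tau).
$$

The second term of (13) equals $\nabla^2_{xy}f(x,y^*)v+O(\rho\tau)$. Together these give the bound $C(1+\rho)\tau$.

**Inner loops.** Gradient descent with step $1/L$ reaches $\|z-y^*\|\le\tau^2$ in $O(\ln((2+R)/\tau))$ steps. Then $e\le C\tau^4$.

On the convex set $\{S_e\ge c_2\tau^2/2\}$, the gradient $\nabla\Psi_e$ is bounded by $C$ and is $C/\tau$-Lipschitz. Use step size $c_3\tau$, with $c_3$ small. Along a step that starts in the sublevel set in (12), $S_e$ changes by at most $Cc_3\tau^2\le c_2\tau^2/2$. The step therefore stays in the set where the smoothness bound holds, and it decreases $\Psi_e$. By induction the iterates remain feasible and converge linearly, at a rate depending only on $L$.

Next,

$$
\|\nabla\Psi_e(y_\tau)\|=\Big|\frac{\tau}{S_e(y_\tau)}-\frac{\tau}{S_0(y_\tau)}\Big|\,\|\nabla_yf(x,y_\tau)\|\le C\tau^2.
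$$

So the minimizer of $\Psi_e$ is within $C\tau^3$ of $y_\tau$. After $O(\ln(1/\tau))$ steps, we have $\|y-y_\tau\|\le C\tau^2$. Then $|S_e(y)-S_0(y_\tau)|\le C\tau^3$, and hence $|\tau/S_e(y)-\lambda|\le C$.

The gradient difference in (13) has size $O(\tau)$, and (3) computes it with error $O(\tau^2)$. Since $\lambda\le C/\tau$, the total error is $O(\tau)$. ∎

### C.2 Proof of Theorem 2

For a step $x^+=x-\alpha G$ with $\alpha\le1/L$, smoothness gives

$$
\varphi(x^+)\le\varphi(x)-\frac\alpha2\|\nabla\varphi(x)\|^2+\frac\alpha2\|G-\nabla\varphi(x)\|^2.\tag{14}
$$

We also use $\|\nabla\varphi\|^2\le2L(\varphi-\inf\varphi)$ and the fact that $y^*$ is $L^2$-Lipschitz.

**Deterministic methods.** Suppose that every estimate $G$ has error at most $\epsilon/10$. Take $\alpha=1/L$, and stop when $\|G\|\le0.9\epsilon$. By (14), this happens within $O(\epsilon^{-2})$ iterations, at an $\epsilon$-stationary point. Since $\varphi$ decreases, all steps have length $O(1)$. Each LL solve can thus start within distance $O(1)$ of its solution.

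For BVFIM, Lemma 4 gives the required accuracy with $\tau=c\epsilon/(1+\rho)$.

For finite differences, take $h=c\epsilon/\sqrt m$. Evaluate $\varphi$ to accuracy $h^2$ at $x$ and at the $m$ points $x+he_i$. Each value takes $O(\ln(m/\epsilon))$ LL gradient steps, and the resulting gradient error is at most $C\sqrt m\,h\le\epsilon/10$.

**Algorithm 1.** If $u$ is uniform in the unit ball and $h$ is a bounded $C^1$ function, the divergence theorem gives

$$
\|\mathbb E\nabla h(x+ru)\|\le m\|h\|_\infty/r.
$$

Apply this to $h=\varphi_\tau-\varphi$. Choose $r=c\epsilon$ and then $\tau=c'r\epsilon/m$, with small constants. By Lemma 4, the direction $G_l=\widehat\nabla_\tau(x_l+ru)$ satisfies

$$
\|G_l-\nabla\varphi(x_l)\|\le C,\qquad
\|\mathbb E_lG_l-\nabla\varphi(x_l)\|\le C\Big(\frac{m\tau}r+r+\tau\Big)\le\frac\epsilon{10},
$$

where $\mathbb E_l$ is expectation given the past. Smoothness then yields

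$$
\mathbb E_l\varphi(x_{l+1})\le\varphi(x_l)-\frac\alpha2\|\nabla\varphi(x_l)\|^2+\frac{\alpha\epsilon^2}{200}+C\alpha^2.
$$

Take $\alpha=c\epsilon^2$ and $K=\lceil C\epsilon^{-4}\rceil$. Summing gives

$$
\frac1K\sum_{l<K}\mathbb E\|\nabla\varphi(x_l)\|^2\le\frac{\epsilon^2}{10}.
$$

The output is therefore $\epsilon$-stationary with probability at least $9/10$.

It remains to check the warm starts. Inductively, (14) gives $\varphi(x_l)-\inf\varphi\le L+C\alpha K=O(\epsilon^{-2})$ on every sample path. So $\|\nabla\varphi(x_l)\|=O(\epsilon^{-1})$, and consecutive evaluation points are at distance $O(1)$. By Lemma 4, each iteration costs $O(\ln(m/\epsilon))$ queries. ∎

### C.3 Proof of Corollary 1

Use the procedure in gradient descent with step $1/L$, for $K=\lceil200L^2\epsilon^{-2}\rceil$ iterations. Before each call, run LL gradient descent to restore the required warm start.

If the procedure is deterministic, use the stopping rule in Section C.2. This gives an algorithm with $O(\epsilon^{-2}(N+1))$ queries.

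If it is randomized, then with probability at least $9/10$ its squared errors sum to at most $K\epsilon^2/10$. On that event, (14) gives

$$
\sum_{l<K}\|\nabla\varphi(x_l)\|^2\le2L^2+K\epsilon^2/10\le0.11K\epsilon^2=O(1).
$$

All steps then have length $O(1)$, so each warm start costs $O(1)$ queries. A uniformly chosen iterate is $\epsilon$-stationary with conditional probability at least $0.89$. Aborting after $K(N+C)$ queries thus gives success probability above $2/3$.

In both cases, compare the total cost with Theorem 1. The additive constant is absorbed because both minima tend to infinity as $\epsilon\to0$. ∎
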